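# A direct proof that subdifferential γ-monotonicity implies γ-paraconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Jourani's theorem that a lower semicontinuous function on a Banach space is $\gamma$-paraconvex, $\gamma>1$, if its presubdifferential is $\gamma$-monotone. We touch the graph from below at two points of a segment and apply Ekeland's principle at both points with the same penalty, which then cancels. No mean value theorem is used. The argument also covers $\gamma=1$ and the convex case.

**Keywords:** $\gamma$-paraconvex functions, presubdifferentials, $\gamma$-monotonicity, Ekeland's principle.

## 1. Introduction

Following Rolewicz (1979), a function $f:X\to\mathbb R\cup\{+\infty\}$ on a real Banach space is called $\gamma$-paraconvex if, for some $C\ge0$,
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+C\|x-y\|^\gamma$$
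whenever $f(x),f(y)$ are finite and $\lambda\in[0,1]$. A multivalued mapping $A:X\rightrightarrows X^*$ is called $\gamma$-monotone with constant $C$ if
$$\langle u^*-v^*,v-u\rangle\le C\|u-v\|^\gamma\quad\text{for all } u^*\in A(u),\ v^*\in A(v).$$
Correa, Jofré and Thibault (1994;1995) proved that a lower semicontinuous function with monotone presubdifferential is convex. Jourani (1996, Theorem 7.1) extended this to $\gamma$-monotonicity and $\gamma$-paraconvexity, $\gamma>1$.

Jourani's proof rests on three results: the approximate mean value theorem of Zagrodny (1988), the density of the points of subdifferentiability, and a global subgradient inequality deduced from $\gamma$-monotonicity. Daniilidis, Jules and Lassonde (2009) treat the related class of approximately convex functions by establishing a three-point mean value inequality; see also Ngai and Penot (2008) for paraconvex functions. In the convex case, Ivanov and Zlateva (2019) replace the mean value theorem by barrier functions. They prove a global subgradient inequality and, separately, a bound for $f$ by the supremum of its affine models.

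The aim of this note is to prove Jourani's theorem without any of these intermediate results. Penalizing by the distance to a segment is a standard device from the proofs of approximate mean value theorems. We use it as Jules and Lassonde (2014, proof of Theorem 2.1) do, starting Ekeland's principle from a minimum point on the segment. Our contribution is to construct a function with *two* such minimum points and to use the *same* penalty at both. The penalty then disappears from the monotonicity inequality, and its subgradients never have to be estimated.

Section 2 contains the tools and Section 3 the proof. Section 4 recalls the converse for the Clarke subdifferential and is not used in that proof.

Throughout, $X$ is a real Banach space with dual $X^*$, $\operatorname{dom}f$ is the set where $f$ is finite, $d_S$ is the distance to a set $S$, and lsc means lower semicontinuous.

## 2. Some properties of presubdifferentials

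Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc. The only property of $\partial f:X\rightrightarrows X^*$ that we need is the following.

**(P)** *If $g:X\to\mathbb R$ is convex and continuous and $f+g$ has a local minimum at $u\in\operatorname{dom}f$, then there are sequences $u_n\to u$ and $u_n^*\in\partial f(u_n)$ such that $u_n^*$ converges weak-star to some $u^*$ with*
$$g(u)-g(w)\le\langle u^*,w-u\rangle\quad\text{for all } w\in X.$$

Every presubdifferential in the sense of Jourani (1996, Section 7) satisfies (P). Indeed, his axioms iii) and v) give
$$0\in\partial(f+g)(u)\subset\limsup_{w\xrightarrow{f}u}\partial f(w)+\partial g(u),$$
where the upper limit is sequential and weak-star. By his axiom ii), $\partial g(u)$ is the subdifferential of convex analysis. Ivanov and Zlateva (2019) work with essentially the same reduced assumption.

LEMMA 2.1 *Suppose that $\partial f$ satisfies (P) and is $\gamma$-monotone with constant $C$, $\gamma\ge1$. Let $g_1,g_2:X\to\mathbb R$ be convex and continuous. If $f+g_1$ has a local minimum at $u\in\operatorname{dom}f$ and $f+g_2$ has one at $v\in\operatorname{dom}f$, then*
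$$(g_1-g_2)(u)-(g_1-g_2)(v)\le C\|u-v\|^\gamma .$$

**Proof.** Take $u_n,u_n^*,u^*$ and $v_n,v_n^*,v^*$ from (P). Weak-star convergent sequences are bounded, so we may pass to the limit in $\langle u_n^*-v_n^*,v_n-u_n\rangle\le C\|u_n-v_n\|^\gamma$. Hence
$$g_1(u)-g_1(v)+g_2(v)-g_2(u)\le\langle u^*,v-u\rangle+\langle v^*,u-v\rangle\le C\|u-v\|^\gamma.\qquad\blacksquare$$

We use the principle of Ekeland (1974) in the following form. *Let $N\subset X$ be closed, let $F:N\to\mathbb R\cup\{+\infty\}$ be lsc, and let $\varepsilon>0$. If $F\ge-\varepsilon^2$ on $N$ and $F(p)=0$, then there is $u\in N$ with $\|u-p\|\le\varepsilon$ and $F(u)\le0$ which minimizes $F+\varepsilon\|\cdot-u\|$ on $N$.*

## 3. Subdifferential monotonicity

THEOREM 3.1 *Let $X$ be a Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ an lsc function, $\gamma\ge1$ and $C\ge0$. Suppose that $\partial f$ satisfies (P) and is $\gamma$-monotone with constant $C$. Then, for all $x,y\in\operatorname{dom}f$ and $\lambda\in[0,1]$,*
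$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+C\lambda(1-\lambda)\|x-y\|^\gamma. \tag{1}$$

**Proof.** We may assume $x\ne y$ and $0<\lambda<1$. Put $S=[x,y]$ and $z=\lambda x+(1-\lambda)y$, and fix a real number $r<f(z)$. Choose $\ell\in X^*$ with $\langle\ell,y-x\rangle=1$ and set $\tau(w)=\langle\ell,w-z\rangle$. Thus $\tau(x)=-(1-\lambda)$ and $\tau(y)=\lambda$.

*Step 1: Two points of contact.* Since $f$ is lsc and $f(z)>r$, the quotient $(f-r)/|\tau|$ is lsc on $S\setminus\{z\}$ and tends to $+\infty$ at $z$. It therefore attains a finite minimum $a$ on $[x,z[$ at some point $p$, and a finite minimum $b$ on $]z,y]$ at some point $q$. In particular,
$$a\le\frac{f(x)-r}{1-\lambda},\qquad b\le\frac{f(y)-r}{\lambda}. \tag{2}$$
Define an lsc function $h$ on $X$ by
$$h=f-r+a\tau\ \text{ on }\{\tau\le0\},\qquad h=f-r-b\tau\ \text{ on }\{\tau\ge0\}.$$
Then $h\ge0$ on $S$, $h(p)=h(q)=0$, and $\tau(p)<0<\tau(q)$.

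*Step 2: One penalty for both points.* Let $\varepsilon>0$ be so small that $\tau$ has no zero within distance $\varepsilon$ of $p$ or $q$. The open set $\{h>-\varepsilon^2\}$ contains the compact set $S$, so it contains $N=\{d_S\le\delta\}$ for some $\delta>0$. Put $k=\varepsilon^2/\delta$ and apply Ekeland's principle to $h+kd_S$ on $N$, once from $p$ and once from $q$. This gives points $u,v\in N\cap\operatorname{dom}f$ with $\|u-p\|\le\varepsilon$ and $\|v-q\|\le\varepsilon$.

We have $kd_S(u)\le-h(u)<\varepsilon^2$, so $d_S(u)<\delta$ and $u$ is interior to $N$. The same holds for $v$. As $\tau(u)<0<\tau(v)$, the points $u$ and $v$ are local minimum points of $f+g_1$ and $f+g_2$ respectively, where
$$g_1=a\tau+kd_S+\varepsilon\|\cdot-u\|,\qquad g_2=-b\tau+kd_S+\varepsilon\|\cdot-v\|$$
are convex and continuous.

*Step 3: The penalty cancels.* The term $kd_S$ does not occur in $g_1-g_2$, and Lemma 2.1 reads
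$$-(a+b)\,(\tau(v)-\tau(u))-2\varepsilon\|u-v\|\le C\|u-v\|^\gamma .$$
Let $\varepsilon\to0$, so that $u\to p$ and $v\to q$. Since $\tau(q)-\tau(p)=\|p-q\|/\|x-y\|>0$ and $\gamma\ge1$, we get
$$-(a+b)\le C\|p-q\|^{\gamma-1}\|x-y\|\le C\|x-y\|^\gamma .$$
Multiplying by $\lambda(1-\lambda)$ and using (2) gives
$$r-\lambda f(x)-(1-\lambda)f(y)\le C\lambda(1-\lambda)\|x-y\|^\gamma .$$
This holds for every real $r<f(z)$. Hence $f(z)$ is finite and (1) follows. ∎

We now recover Theorem 7.1 of Jourani (1996) in its original form.

COROLLARY 3.1 *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc on a Banach space, let $\partial$ be a presubdifferential, and suppose that $\partial f$ is $\gamma$-monotone, $\gamma>1$. Then there is $C'>0$ such that, for all $x,y\in X$ and $\lambda\in[0,1]$,*
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+C'\big(\lambda(1-\lambda)^\gamma+(1-\lambda)\lambda^\gamma\big)\|x-y\|^\gamma ,$$
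*with the convention $0\cdot\infty=0$. In particular, $f$ is $\gamma$-paraconvex.*

**Proof.** Only $x,y\in\operatorname{dom}f$ need to be considered. Let $C>0$ be a constant of $\gamma$-monotonicity. Since $\lambda^{\gamma-1}+(1-\lambda)^{\gamma-1}\ge\min(1,2^{2-\gamma})$, inequality (1) gives the result with $C'=\max(1,2^{\gamma-2})\,C$. ∎

REMARK 3.1 *For $C=0$, Theorem 3.1 is the convexity theorem of Correa, Jofré and Thibault.*

## 4. Connection with the Clarke subdifferential

For $x\in\operatorname{dom}f$, the Clarke subdifferential $\partial_cf(x)$ consists of the $x^*\in X^*$ such that $\langle x^*,e\rangle\le d^\uparrow f(x,e)$ for all $e\in X$, where
$$d^\uparrow f(x,e)=\sup_{\eta>0}\ \limsup_{\substack{(x',\alpha)\to(x,f(x)),\ \alpha\ge f(x')\\ t\to0^+}}\ \inf_{\|e'-e\|\le\eta}\frac{f(x'+te')-\alpha}{t}.$$
It is empty outside $\operatorname{dom}f$. If $g$ is convex and continuous and $f+g$ has a finite local minimum at $u$, then $0\in\partial_cf(u)+\partial g(u)$, with $\partial g$ the convex subdifferential (Clarke, 1983, Section 2.9). Thus $\partial_cf$ satisfies (P), with constant sequences.

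The next proposition is known; it comes from Rolewicz (1979) and Jourani (1996, Proposition 2.1 and Theorem 3.1). We prove it so that the final equivalence is self-contained.

PROPOSITION 4.1 *If $f$ is $\gamma$-paraconvex, $\gamma>1$, then there is $K\ge0$ such that*
$$\langle x^*,y-x\rangle\le f(y)-f(x)+K\|y-x\|^\gamma\quad\text{for all }x,y\in\operatorname{dom}f,\ x^*\in\partial_cf(x). \tag{3}$$

**Proof.** Let $C$ be a constant of paraconvexity. For $x,y\in\operatorname{dom}f$, put $M=C\|x-y\|^\gamma$ and
$$\varphi(t)=f(x+t(y-x))-(1-t)f(x)-tf(y).$$
Then $\varphi\le M$ on $[0,1]$. For $0<t\le1/2$, paraconvexity at the midpoint of $x$ and $x+2t(y-x)$ gives
$$\frac{\varphi(t)}{t}\le\frac{\varphi(2t)}{2t}+2M(2t)^{\gamma-1}.$$
Doubling $t$ until it lies in $]1/2,1]$ and summing the geometric series, we obtain
$$\varphi(t)\le Kt\|x-y\|^\gamma\quad(0<t\le1),\qquad K=2C+\frac{2C}{1-2^{1-\gamma}} .$$
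Applied to the pair $x',y$ with $f(x')\le\alpha$, this yields
$$\frac{f(x'+t(y-x'))-\alpha}{t}\le f(y)-\alpha+K\|y-x'\|^\gamma .$$
Taking $e'=y-x'$ in the definition of $d^\uparrow f(x,y-x)$ proves (3). ∎

Together with Theorem 3.1, this gives Corollary 7.1 of Jourani (1996).

COROLLARY 4.1 *For an lsc function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space and $\gamma>1$, the following are equivalent:*

*i) $f$ is $\gamma$-paraconvex;*

*ii) $\partial_cf$ is $\gamma$-monotone;*

*iii) inequality (1) holds for some $C>0$, all $x,y\in\operatorname{dom}f$ and all $\lambda\in[0,1]$.*

**Proof.** For i) ⇒ ii), add (3) to the same inequality with $x$ and $y$ exchanged. Theorem 3.1 gives ii) ⇒ iii), and iii) ⇒ i) is immediate. ∎
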